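\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\Zp}{\mathbb{Z}^+}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sd}{\tilde{\mathsf{d}}}
\newcommand{\Bb}{\mathcal{B}_b(\mathsf{X})}
\newcommand{\Lip}{\mathrm{Lip}_{\tilde{\mathsf{d}}}(\mathsf{X})}

\begin{document}

\begin{center}
{\Large\textbf{A Pathwise Proof of Unbiased Estimation for Discretized Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimator of Heng, Jasra, Law and Tarakanov, which uses four coupled Markov chains and a random level to approximate an expectation under a probability measure that is available only through discretizations. Their main theorem states that this estimator is unbiased and has finite variance. It was proved using Poisson equations and martingale inequalities. We give a self-contained proof of about one page, in which the variance is controlled by one pathwise inequality and one union bound. The proof does not need compactness of the state space, nor the two regularity assumptions originally placed on the Markov kernels. Its rate for the second moments of the increments is at least as good as the original one.

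\medskip
\noindent\textbf{Key words}: Unbiased estimation; Coupled Markov chains; Discretization bias.
\end{abstract}

\section{Introduction}

Let $\pi$ be a probability measure on $(\sX,\mathcal{X})$ and suppose that the integral $\pi(\varphi)$ is wanted. In settings such as Bayesian inverse problems, one can work only with discretizations $(\pi_l)_{l\in\Zp}$ of $\pi$, and each $\pi_l$ is in turn accessed through a Markov chain Monte Carlo (MCMC) kernel $K_l$. An MCMC average is then biased twice: once by the level $l$ and once by the initialization of the chain.

Heng, Jasra, Law and Tarakanov \cite{hjlt} remove both biases. They draw the level at random, as in \cite{mcl,rhee,vihola}, and estimate $\pi_l(\varphi)-\pi_{l-1}(\varphi)$ by a random variable $\xi_l$, built from two dependent copies of the unbiased MCMC estimator of \cite{glynn,jacob1}. Their main result \cite[Theorem 2.1]{hjlt} is that the outcome is unbiased and has finite variance. The difficulty is to show that $\bbE[\xi_l^2]$ decays with $l$. In \cite{hjlt} this is done by writing $\xi_l$ as a stopped martingale plus a remainder. The argument calls on two regularity lemmata for solutions of Poisson equations from \cite{mlmcmc}, the optional sampling theorem, the Burkholder--Davis--Gundy inequality, a Wald identity for Markov chains and H\"older's inequality.

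The purpose of this article is to prove the same theorem by counting terms. If the simulation runs for $T$ steps, then $\xi_l$ is a signed sum of at most $2T$ differences between the two levels. Each difference is bounded, and each is small until the levels first separate. So $\xi_l$ is small unless the levels separate early or the run is long, and a single deterministic cut-off in time deals with both events. Apart from its length, this proof has three advantages:
\begin{enumerate}
\item It uses neither the Lipschitz continuity of $K_l$ nor the closeness of $K_l$ to $K_{l-1}$, and $\sX$ need not be compact.
\item It gives $\bbE[\xi_l^2]=\mathcal{O}(\Delta_l^{2\beta_2})$ in place of $\mathcal{O}(\Delta_l^{2(\beta_1\wedge\beta_2)})$, in the notation of Section \ref{sec:theory}.
\item It needs only one polynomial moment of the meeting times, bounded uniformly over levels.
\end{enumerate}

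Several related works should be mentioned. The article \cite{ruz} transfers the theorem to underdamped Langevin dynamics on a non-compact space; it builds on the proof in \cite{hjlt} and keeps both assumptions on the kernels. An analogous theorem for coupled conditional particle filters is given in \cite{hhj}. For a single level it is standard to work without martingales: one bounds the moments of each term of the estimator by H\"older's inequality and then sums over time, as in \cite{jacob2,jacob1}. Polynomial tails for the meeting time are treated in \cite{middleton}.

Some of our steps are taken from this literature. The telescoping proof of unbiasedness is due to \cite{glynn}, and its form for bounded functions, with domination by the meeting time, can be found in \cite[Section 2.1]{atchade}. The observation that the probability of separation grows at most linearly in time is in \cite[Lemma A.3]{hjlt}. Truncation is of course a classical device. Our contribution is the pathwise inequality \eqref{eq:cases}, which treats $\xi_l$ as a whole, so that there is no series of moments to estimate term by term. We know of no earlier proof of the theorem along these lines. Every step, borrowed or not, is proved below.

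Sections \ref{sec:not} and \ref{sec:est} fix the notation and define the estimators. Section \ref{sec:theory} states the results and discusses their hypotheses and consequences. All proofs are in Appendix \ref{sec:proofs}.

\section{General Framework}

\subsection{Notations}\label{sec:not}

We write $\Zp=\{0,1,\dots\}$, $\bbN=\{1,2,\dots\}$ and $\Delta_l=2^{-l}$. Empty sums are zero and $\inf\emptyset=\infty$. The bounded measurable functions on $\sX$ form the space $\Bb$, with supremum norm $\|\cdot\|_\infty$. Given a metric $\sd$ on $\sX$, the Lipschitz functions form the space $\Lip$, and $\|\varphi\|_{\mathrm{Lip}}$ is the Lipschitz constant of $\varphi$. We put $\|\varphi\|_*=\|\varphi\|_\infty\vee\|\varphi\|_{\mathrm{Lip}}$. For a probability measure $\mu$ and a Markov kernel $K$, $\mu(\varphi)$ is the integral of $\varphi$, and $\mu K^n$ is the law after $n$ steps from $\mu$. The total variation distance is $\|\cdot\|_{\mathrm{tv}}$ and the indicator of an event $A$ is $\mathbb{I}_A$.

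\subsection{Unbiased Estimation}\label{sec:est}

The construction in this section is that of \cite[Section 2.3]{hjlt}.

\subsubsection{Unbiased Markov chain Monte Carlo}

For each $s\in\Zp$ we are given a $\pi_s$-invariant Markov kernel $K_s$ and an initial law $\nu_s$. A \emph{pair on level $s$} is a process $(X_{n,s},W_{n,s})_{n\in\Zp}$ whose two coordinates are Markov chains with kernel $K_s$, started from $\nu_sK_s$ and $\nu_s$ respectively. In particular,
\begin{equation}\label{eq:laws}
X_{n,s}\sim\nu_sK_s^{n+1},\qquad W_{n,s}\sim\nu_sK_s^{n}.
\end{equation}
Its meeting time is $\tau_s=\inf\{n\geq1:X_{n,s}=W_{n,s}\}$, and the pair is required to be faithful:
\begin{equation}\label{eq:faith}
X_{n,s}=W_{n,s}\quad\text{for all }n\geq\tau_s.
\end{equation}
Fix a burn-in $k\in\Zp$. The pair yields the following estimator of $\pi_s(\varphi)$:
\begin{equation}\label{eq:level}
\widehat{\pi_s(\varphi)}_k=\varphi(X_{k,s})+\sum_{n=k+1}^{\tau_s-1}\{\varphi(X_{n,s})-\varphi(W_{n,s})\}.
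\end{equation}

\subsubsection{Unbiased Estimation of Increments}

For $l=0$, simulate a pair on level $0$ and set $\xi_0=\widehat{\pi_0(\varphi)}_k$. For $l\in\bbN$, simulate a Markov chain
$$
Z_{n,l,l-1}=\big((X_{n,l},W_{n,l}),(X_{n,l-1},W_{n,l-1})\big),\qquad n\in\Zp,
$$
which couples a pair on level $l$ with a pair on level $l-1$, and set
$$
\xi_l=\widehat{\pi_l(\varphi)}_k-\widehat{\pi_{l-1}(\varphi)}_k.
$$
Different values of $l$ use independent simulations. The variable $\xi_l$ depends only on the states at times before
$$
T_l=(k+1)\vee\tau_l\vee\tau_{l-1},\qquad\text{where } T_0=(k+1)\vee\tau_0.
$$

\subsubsection{The Estimators}

Let $\bbP_L$ be a positive probability mass function on $\Zp$, let $\overline{\bbP}_L(l)=\sum_{j\geq l}\bbP_L(j)$, and draw $L\sim\bbP_L$ independently of $(\xi_l)_{l\in\Zp}$. The single term and independent sum estimators are
\begin{equation}\label{eq:ests}
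\widehat{\pi(\varphi)}_{S,k}=\frac{\xi_L}{\bbP_L(L)},\qquad
\widehat{\pi(\varphi)}_{I,k}=\sum_{l=0}^L\frac{\xi_l}{\overline{\bbP}_L(l)}.
\end{equation}
For $m\geq k$, their time-averaged versions are obtained by replacing \eqref{eq:level} with
\begin{equation}\label{eq:ave}
\frac{1}{m-k+1}\sum_{n=k}^m\varphi(X_{n,s})+\sum_{n=k+1}^{\tau_s-1}\Big(1\wedge\frac{n-k}{m-k+1}\Big)\{\varphi(X_{n,s})-\varphi(W_{n,s})\}.
\end{equation}

\subsection{Theoretical Results}\label{sec:theory}

\subsubsection{Assumptions and Results}

Fix a metric $\sd$ on $\sX$. For comparison we list all five assumptions of \cite{hjlt}, with their original labels, although we will not need all of them. The constants $C_1,\dots,C_5,\beta_1,\beta_2,\epsilon\in(0,\infty)$ and $\rho_1,\rho_2\in(0,1)$ do not depend on $l$, $n$, $x$, $w$ or $\varphi$.

\begin{itemize}
\item[(\textbf{A1})] $\|K_l^n(x,\cdot)-\pi_l\|_{\mathrm{tv}}\leq C_1\rho_1^n$ for all $l\in\Zp$, $n\in\bbN$ and $x\in\sX$.

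\item[(\textbf{A2})] $\bbP(\tau_l>n)\leq C_2\rho_2^n$ for all $l\in\Zp$ and $n\in\bbN$.

\item[(\textbf{A3})] $|K_l(\varphi)(x)-K_l(\varphi)(w)|\leq C_3\|\varphi\|_*\,\sd(x,w)$ for all $l\in\Zp$, $x,w\in\sX$ and $\varphi\in\Bb\cap\Lip$.

\item[(\textbf{A4})] For all $l\in\bbN$ and $\varphi\in\Bb$:
\begin{enumerate}
\item $|\pi_l(\varphi)-\pi(\varphi)|\leq C_4\|\varphi\|_\infty\Delta_l^{\beta_1}$;
\item $\|K_l(\varphi)-K_{l-1}(\varphi)\|_\infty\leq C_4\|\varphi\|_\infty\Delta_l^{\beta_1}$.
\end{enumerate}

\item[(\textbf{A5})] Let $B_l$ be the set of points of $\sX^4$ whose four coordinates are pairwise within $\sd$-distance $C_5\Delta_l^{\beta_2}$. For all $l,n\in\bbN$,
$$
\bbP(Z_{0,l,l-1}\notin B_l)\ \vee\ \bbP(Z_{n-1,l,l-1}\in B_l,\ Z_{n,l,l-1}\notin B_l)\ \leq\ C_5\Delta_l^{\beta_2(2+\epsilon)}.
$$
\end{itemize}

A pair on level $l$ occurs in the simulations for both $\xi_l$ and $\xi_{l+1}$; as in \cite{hjlt}, (A2) applies to both. It gives $\bbP(T_l>n)\leq2C_2\rho_2^n$ for $n>k$, and therefore
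\begin{equation}\label{eq:moment}
M:=\sup_{l\in\Zp}\bbE\big[T_l^{2+6/\epsilon}\big]<\infty.
\end{equation}

Theorem 2.1 of \cite{hjlt} assumes (A1--5) with $\sX$ compact. It asserts that some positive $\bbP_L$ makes $\widehat{\pi(\varphi)}_{S,k}$ unbiased with finite variance for every $\varphi\in\Bb\cap\Lip$. The following result contains it.

\begin{theorem}\label{theo:main}
Assume (A1), (A2), (A4).1 and (A5). Let $\eta\in(0,2\beta_2)$ and $\bbP_L(l)=(1-2^{-\eta})\Delta_l^\eta$. Then for every $k\in\Zp$ and $\varphi\in\Bb\cap\Lip$, the estimator $\widehat{\pi(\varphi)}_{S,k}$ has mean $\pi(\varphi)$ and finite variance. Moreover, there is a $C<\infty$, depending on neither $l$ nor $\varphi$, such that
\begin{equation}\label{eq:rate}
\bbE[\xi_l^2]\leq C\|\varphi\|_*^2\,\Delta_l^{2\beta_2},\qquad l\in\Zp.
\end{equation}
\end{theorem}

The other three estimators, which are the subject of \cite[Corollary 2.1 and Remarks 2.1--2.2]{hjlt}, follow at once.

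\begin{cor}\label{cor:others}
In the setting of Theorem \ref{theo:main}, $\widehat{\pi(\varphi)}_{I,k}$ has mean $\pi(\varphi)$ and finite variance. The same holds for the time-averaged versions of both estimators in \eqref{eq:ests}, for every $m\geq k$.
\end{cor}

\subsubsection{Discussion of Assumptions}

In \cite{hjlt}, (A3) and (A4).2 are there to control the solutions of the Poisson equations, and compactness is used to bound the distance between chains that have separated. We never estimate that distance, since the boundedness of $\varphi$ is enough once separation has occurred.

The remaining assumptions enter only through weak consequences, which may be substituted for them in both results. From (A1) we use that $\nu_sK_s^n(\varphi)\to\pi_s(\varphi)$ for each fixed $s$, and from (A4).1 that $\pi_l(\varphi)\to\pi(\varphi)$; no rate is needed in either case. From (A2) we use only \eqref{eq:moment}. In (A5), $B_l$ may be replaced by any measurable set on which the two distances across levels, $\sd(x_l,x_{l-1})$ and $\sd(w_l,w_{l-1})$, are at most $C_5\Delta_l^{\beta_2}$. The two chains within a level thus need not start close together.

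\subsubsection{Implication of results and choice of $\bbP_L$}

Suppose, as in \cite[Section 2.4.3]{hjlt}, that the expected cost of $\xi_l$ is at most a constant multiple of $\bbE[T_l]\Delta_l^{-\omega}$ for some $\omega\geq0$. By \eqref{eq:moment}, the expected cost of $\widehat{\pi(\varphi)}_{S,k}$ is then at most a constant multiple of $\sum_l\Delta_l^{\eta-\omega}$. Hence, if $\omega<2\beta_2$, any $\eta\in(\omega,2\beta_2)$ gives both finite variance and finite expected cost. The corresponding condition in \cite{hjlt} is $\omega<2(\beta_1\wedge\beta_2)$.

\appendix

\section{Proofs}\label{sec:proofs}

We first deduce Theorem \ref{theo:main} from two statements, one on means and one on second moments, and then prove these. The estimators are linear in $\varphi$, so throughout we take $\|\varphi\|_*\leq1$.

\begin{proof}[Proof of Theorem \ref{theo:main}]
The bound \eqref{eq:rate} is Lemma \ref{lem:second} when $l\geq1$. When $l=0$ it follows from $|\xi_0|\leq2T_0$ (Proposition \ref{prop:mean}) and \eqref{eq:moment}. As $L$ is independent of $(\xi_l)_{l\in\Zp}$ and $\eta<2\beta_2$,
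$$
\bbE\Big[\widehat{\pi(\varphi)}_{S,k}^{\,2}\Big]=\sum_{l\in\Zp}\frac{\bbE[\xi_l^2]}{\bbP_L(l)}\leq\frac{C}{1-2^{-\eta}}\sum_{l\in\Zp}\Delta_l^{2\beta_2-\eta}<\infty.
$$
In particular the estimator is integrable, and its mean is $\sum_{l}\bbE[\xi_l]$. By Proposition \ref{prop:mean} this series telescopes to $\lim_l\pi_l(\varphi)$, which equals $\pi(\varphi)$ by (A4).1.
\end{proof}

\begin{prop}\label{prop:mean}
Assume (A1) and (A2). For each of the simulated pairs, on any level $s$, we have $|\widehat{\pi_s(\varphi)}_k|\leq2\tau_s$ and $\bbE[\widehat{\pi_s(\varphi)}_k]=\pi_s(\varphi)$.
\end{prop}

\begin{proof}
For $j\geq k$ let $S_j=\varphi(X_{k,s})+\sum_{n=k+1}^j\{\varphi(X_{n,s})-\varphi(W_{n,s})\}$. By \eqref{eq:faith}, the summands with $n\geq\tau_s$ vanish. Hence $|S_j|\leq2\tau_s$, which is integrable, and $S_j=\widehat{\pi_s(\varphi)}_k$ for all large $j$. By \eqref{eq:laws} the expectation of $S_j$ telescopes to $\nu_sK_s^{j+1}(\varphi)$, which tends to $\pi_s(\varphi)$ by (A1). Dominated convergence completes the proof.
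\end{proof}

\begin{lem}\label{lem:second}
Assume (A2) and (A5). For every $l\in\bbN$, with $M$ as in \eqref{eq:moment},
$$
\bbE[\xi_l^2]\leq\big\{(4C_5^2+16)M+32C_5\big\}\Delta_l^{2\beta_2}.
$$
\end{lem}

\begin{proof}
Write $T=T_l$, $\delta=\Delta_l^{\beta_2}$ and $N=\delta^{-\epsilon/3}\geq1$, and let $\sigma=\inf\{n\geq0:Z_{n,l,l-1}\notin B_l\}$. By (A5), $\bbP(\sigma=n)\leq C_5\delta^{2+\epsilon}$ for each $n\in\Zp$. There are at most $2N$ integers in $[0,N)$, so
\begin{equation}\label{eq:union}
\bbP(\sigma<N)\leq2C_5N\delta^{2+\epsilon}.
\end{equation}

By \eqref{eq:faith}, the sum in \eqref{eq:level} can be extended to $n=T-1$ on both levels. Subtracting the two levels term by term shows that $\xi_l$ is a signed sum of at most $2T$ differences of the form
$$
\varphi(X_{n,l})-\varphi(X_{n,l-1})\quad\text{or}\quad\varphi(W_{n,l})-\varphi(W_{n,l-1}),\qquad n<T.
$$
Each has modulus at most $2$, and at most $C_5\delta$ if $n<\sigma$. Thus $|\xi_l|\leq4T$ always, and
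\begin{equation}\label{eq:cases}
|\xi_l|\leq
\begin{cases}
2C_5\,\delta\,T & \text{if } T\leq\sigma,\\
4N & \text{if } \sigma<T\leq N,\\
4\,\delta\,T^{1+3/\epsilon} & \text{if } T>N,
\end{cases}
\end{equation}
where the last line holds because $T>N$ is equivalent to $\delta T^{3/\epsilon}>1$. These cases are exhaustive and $T\geq1$, so
$$
\xi_l^2\leq(4C_5^2+16)\,\delta^2\,T^{2+6/\epsilon}+16N^2\,\mathbb{I}_{\{\sigma<N\}}.
$$
Take expectations, and use \eqref{eq:moment}, \eqref{eq:union} and $N^3\delta^{\epsilon}=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:others}]
We have $\overline{\bbP}_L(l)=\Delta_l^\eta$ and $\widehat{\pi(\varphi)}_{I,k}=\sum_{l\in\Zp}\mathbb{I}_{\{L\geq l\}}\Delta_l^{-\eta}\xi_l$. The $l$th term has mean $\bbE[\xi_l]$ and, by \eqref{eq:rate}, $\mathbb{L}^2$ norm at most $C^{1/2}\Delta_l^{\beta_2-\eta/2}$. These norms are summable. The series therefore converges in $\mathbb{L}^2$, and its mean is $\sum_l\bbE[\xi_l]=\pi(\varphi)$.

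Exchanging the order of summation shows that \eqref{eq:ave} is the average of $\widehat{\pi_s(\varphi)}_j$ over $j\in\{k,\dots,m\}$. Each time-averaged estimator is thus an average of finitely many estimators that have mean $\pi(\varphi)$ and finite variance, and it inherits both properties.
\end{proof}

\end{document}
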